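\documentclass[3p,onecolumn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\ve}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\sd}{\mathbin{\Delta}}
\newcommand{\abs}[1]{\lvert#1\rvert}

\begin{document}

\begin{frontmatter}

\title{An elementary proof of Pestov's theorem on nearest neighbours
and real-valued measurable cardinals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of Pestov, universal consistency of the $k$-nearest neighbour
rule in a metric space amounts to two conditions: universal consistency in all
separable subspaces, and density below every real-valued measurable cardinal.
The original argument depends on the Gitik--Shelah theorem about Maharam types
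and on Rowbottom's partition theorem. We give a short proof which uses neither,
and needs nothing about real-valued measurable cardinals beyond their
definition. Its main step is that, given $\tau$ subsets of such a cardinal
$\tau$, there are a probability measure on all subsets of $\tau$ and a set
which the given ones fail to approximate in measure. The proof applies to any
way of breaking ties, and indeed to any learning rule.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Since the work of Stone \cite{stone}, the $k$-nearest neighbour ($k$-NN)
classifier has been the basic example of a universally consistent learning
rule. Outside Euclidean spaces its consistency can fail for geometric reasons.
C\'erou and Guyader \cite{CG} suggested, by an informal example, that it can
also fail just because the domain is not separable. Pestov \cite{pestov}
determined exactly when the size of the domain is an obstacle, and our aim is
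to give a simpler proof of his result.
\vskip .2cm
\noindent
{\bf Theorem \ref{th:central}} (Pestov). {\em For a metric space $\Omega$, the
following are equivalent.
\begin{enumerate}
\item The $k$-NN rule is universally consistent in $\Omega$.
\item The $k$-NN rule is universally consistent in each separable subspace of
$\Omega$, and no cardinal $\tau\leq d(\Omega)$ is real-valued measurable.
\end{enumerate}}
\vskip .1cm

Here $d(\Omega)$ is the density, that is, the least cardinality of a dense
subset. All the difficulty lies in producing a learning problem on which the
rule fails when $d(\Omega)\geq\tau$ and $\tau$ is real-valued measurable.

In \cite{pestov} this takes two unrelated arguments. If the witnessing measure
on $\tau$ is atomless, one notes that samples from a set of $\tau$ points yield
at most $\tau$ hypotheses, and invokes the Gitik--Shelah theorem \cite{GS}, by
which $\tau$ sets cannot be dense in the measure algebra. If $\tau$ is
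two-valued measurable, one uses a normal measure and Rowbottom's theorem to
find $\tau$ equidistant points, and analyses the vote of the neighbours under
uniform tie-breaking. The closest other work is that of Hanneke, Kontorovich,
Sabato and Weiss \cite{HKSW}, who show that in such spaces no learning rule
satisfying their measurability requirements is universally consistent. To the
best of our knowledge, the atomless case has so far always been handled through
the Gitik--Shelah theorem.

We keep Pestov's idea of counting hypotheses. However, to refute universal
consistency one need not defeat the rule under the witnessing measure: any
measure will do. It therefore suffices to prove the following.
\vskip .2cm
\noindent
{\bf Theorem \ref{th:sets}.} {\em Let $\tau$ be real-valued measurable, and let
$\cH$ be a family of at most $\tau$ subsets of a set $Y$ of cardinality $\tau$.
There are a probability measure $\mu$ on $2^Y$ and a set $A\subseteq Y$ with
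$\inf_{C\in\cH}\mu(A\sd C)>0$.}
\vskip .2cm

This holds for both kinds of cardinals, so the geometry of the space and the
vote of the neighbours play no further part. The proof takes about a page. When
all sets are measurable, any $\tau$ measures can be averaged into one, and we
do so twice: once to defeat fewer than $\tau$ sets, and once more to pass to
$\tau$ sets. Maharam's theorem, normal measures, stationary sets, partition
relations and forcing are not used.

Two ingredients are borrowed from the proof of the Gitik--Shelah theorem as
presented by Fremlin \cite[543E]{fremlin5}. Lemma \ref{l:thick} is a simple
form of a reflection property due to Kunen (cf.\ \cite[543C--D]{fremlin5}). The
device of applying it to $\tau^+$ eventually different functions, followed by
the pigeonhole principle, also comes from there. Averaging measures is a
standard operation too. What we believe to be new is Theorem \ref{th:sets},
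with the observation that averaging replaces both the rest of that proof and
the Ramsey argument. Below, only textbook measure theory and cardinal
arithmetic are taken for granted.

\section{Learning rules}

\subsection{Learning in a metric space}

Let $(\Omega,\rho)$ be a metric space. A {\em learning problem} is a Borel
probability measure $\tilde\mu$ on $\Omega\times\{0,1\}$. To allow for random
decisions, we let a {\em classifier} be a Borel function
$T\colon\Omega\to[0,1]$, where $T(x)$ is the probability of giving $x$ the
label $1$. Its error is
\[\err_{\tilde\mu}(T)=\int\abs{T(x)-y}\,d\tilde\mu(x,y).\]
The {\em Bayes error} $\ell^\ast(\tilde\mu)$ is the infimum of the errors of
$\{0,1\}$-valued classifiers.

A {\em learning rule} $\cL$ assigns a classifier $\cL(\sigma)$ to each labelled
sample $\sigma\in(\Omega\times\{0,1\})^n$, $n\geq1$. We ask for joint
measurability on separable subspaces only:
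\begin{itemize}
\item[(M)] for every separable $S\subseteq\Omega$ and every $n$, the map
$(\sigma,x)\mapsto\cL(\sigma)(x)$ is Borel on $(S\times\{0,1\})^n\times S$.
\end{itemize}
(Universally measurable classifiers and rules can be allowed without changing
the proofs.) The rule is {\em consistent} under $\tilde\mu$ if
\begin{equation}
\label{eq:consistent}
\int\err_{\tilde\mu}(\cL(\sigma))\,d\tilde\mu^n(\sigma)
\longrightarrow\ell^\ast(\tilde\mu)\quad\mbox{as }n\to\infty,
\end{equation}
and {\em universally consistent} if this holds for every $\tilde\mu$.

In a non-separable space the integrand in (\ref{eq:consistent}) need not be
measurable, and we then take the upper integral. Lower or iterated integrals
would serve equally well, because each integrand we meet is either measurable
on a set of full measure or bounded below by a positive constant on such a set.

A rule in $\Omega$ restricts to a rule $\cL\vert_S$ in any subspace $S$, by
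taking the samples and the points to be classified from $S$.

\begin{lemma}
\label{l:subspace}
Let $S\subseteq\Omega$ be separable, let $\lambda$ be a learning problem in
$S$, and let $\lambda'$ be its image in $\Omega\times\{0,1\}$. Then
$\cL\vert_S$ is consistent under $\lambda$ if and only if $\cL$ is consistent
under $\lambda'$.
\end{lemma}

\begin{proof}
We have $\err_{\lambda'}(T)=\err_\lambda(T\vert_S)$ for each classifier $T$ on
$\Omega$. The Borel subsets of $S$ are the traces of those of $\Omega$, so the
Bayes errors agree. The closure $\bar S$ is separable, so by (M) and Fubini's
theorem the function $\sigma\mapsto\err_{\lambda'}(\cL(\sigma))$ is measurable
on $(\bar S\times\{0,1\})^n$, a set of full measure. By change of variables,
the integrals in (\ref{eq:consistent}) agree as well.
\end{proof}

\subsection{The nearest neighbour rule}

Fix integers $1\leq k_n\leq n$. (The customary conditions $k_n\to\infty$,
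$k_n/n\to0$ will not be needed.) Given a labelled sample with points
$x_1,\ldots,x_n$, the $k$-NN rule labels $x$ by a majority vote of the $k_n$
sample points closest to $x$. Fix also a way of breaking distance ties and
voting ties, to be used in $\Omega$ and in all its subspaces.

If distance ties are broken by index or by a uniform random order, and voting
ties by a fixed label or a coin, then $\cL(\sigma)(x)$ depends only on the
labels and on which of the inequalities $\rho(x,x_i)<\rho(x,x_j)$ hold. So
$\cL(\sigma)$ is Borel and (M) is satisfied. Any other tie-breaking with these
two properties is allowed, as they are all we shall use.

\section{Measures and cardinals}

A {\em total measure} on a set $Y$ is a countably additive probability measure
defined on all subsets of $Y$. A cardinal $\tau$ is {\em real-valued
measurable} if it carries a total measure $\nu$, called {\em witnessing}, for
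which points are null and every union of fewer than $\tau$ null sets is null.

\subsection{Below a real-valued measurable cardinal}

The next result is due to Marczewski and Sikorski \cite{MS}. For completeness
we include a proof, which combines classical arguments of Montgomery
\cite{montgomery} and Ulam \cite{ulam}.

\begin{proposition}
\label{p:separable}
If no cardinal $\tau\leq d(\Omega)$ is real-valued measurable, then every Borel
probability measure $\mu$ on $\Omega$ gives full measure to a closed separable
subspace.
\end{proposition}

\begin{proof}
Let $\{z_\alpha\colon\alpha<d(\Omega)\}$ be dense and let $r>0$. Using open
balls, partition $\Omega$ into the cells
$P_\alpha=B_r(z_\alpha)\setminus\bigcup_{\beta<\alpha}B_r(z_\beta)$. For fixed
$m\geq1$, the sets $\{x\in P_\alpha\colon\rho(x,z_\alpha)\leq r-1/m\}$ are
closed and at least $1/m$ apart, so any union of them is closed. Hence any
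union of cells is an $F_\sigma$ set.

We claim that the null cells have null union. If not, let $(N_i)_{i<\tau}$ be a
disjoint family of null sets, each a union of cells, whose union $N$ is not
null, with the cardinal $\tau$ as small as possible. Then $\tau\leq d(\Omega)$,
and $\nu(I)=\mu(\bigcup_{i\in I}N_i)/\mu(N)$ is a total measure on $\tau$
vanishing on points. By minimality of $\tau$ it is a witnessing measure,
contrary to the hypothesis.

Only countably many cells are not null, so countably many $r$-balls cover
almost all of $\Omega$. Take the closure of the set of their centres for
$r=1,1/2,1/3,\ldots$.
\end{proof}

\subsection{At a real-valued measurable cardinal}

Fix a real-valued measurable cardinal $\tau$ with a witnessing measure $\nu$.
Call a set {\em small} if its cardinality is less than $\tau$. Small subsets of
$\tau$ are null. Consequently $\tau$ is uncountable, countable unions of small
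sets are small, and for each $\beta<\tau$, almost every $\alpha<\tau$ exceeds
$\beta$.

For any total measures $\mu_\alpha$, $\alpha<\tau$, on a set $Y$, the
{\em mixture}
\[\mu(B)=\int\mu_\alpha(B)\,d\nu(\alpha),\qquad B\subseteq Y,\]
is again a total measure: every function on $\tau$ is measurable, and countable
additivity follows by monotone convergence.

Given a family $\cH\subseteq2^Y$ and a total measure $\mu$ on $Y$, say that
$Z\subseteq Y$ is {\em $\mu$-thick} if $\sum_n\mu(C_n)\geq1$ for every sequence
$C_1,C_2,\ldots\in\cH$ covering $Z$.

\begin{lemma}
\label{l:thick}
Let $Y=\{x_\beta\colon\beta<\tau\}$, let $\cH\subseteq2^Y$ be small, and let
$\mu$ be a total measure on $Y$. Then one of the initial segments
$Y_\alpha=\{x_\beta\colon\beta<\alpha\}$, $\alpha<\tau$, is $\mu$-thick.
\end{lemma}

\begin{proof}
Otherwise, cover each $Y_\alpha$ by sets $C_{\alpha,n}\in\cH$ with
$\sum_n\mu(C_{\alpha,n})<1$. For each $n$, the map
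$\alpha\mapsto C_{\alpha,n}$ has fewer than $\tau$ fibres. The null fibres have
null union, and the others are countable in number. So there is
$G\subseteq\tau$ with $\nu(G)=1$ on which all these maps have countable range.
Each set $\{(\alpha,x)\in G\times Y\colon x\in C_{\alpha,n}\}$ is then a
countable union of rectangles, and Tonelli's theorem applies. As every $x\in Y$
lies in $Y_\alpha$ for almost all $\alpha$,
\[1\leq\int_Y\int_G\sum_n\chi_{C_{\alpha,n}}(x)\,d\nu(\alpha)\,d\mu(x)
=\int_G\sum_n\mu(C_{\alpha,n})\,d\nu(\alpha)<1,\]
a contradiction.
\end{proof}

\begin{lemma}
\label{l:small}
Let $\abs Y=\tau$ and let $\cH\subseteq2^Y$ be small. There are a total measure
$\mu$ on $Y$, a set $A\subseteq Y$ and $\ve>0$ such that $\mu(A\sd C)\geq\ve$
for all $C\in\cH$.
\end{lemma}

\begin{proof}
If $\nu$ has an atom $E$, identify $Y$ with $\tau$, and for each $C\in\cH$
remove from $E$ whichever of $E\cap C$, $E\setminus C$ is null. What remains
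has positive measure, so it contains two points $a\neq a'$, and no member of
$\cH$ separates them. Take $\mu=(\delta_a+\delta_{a'})/2$ and $A=\{a\}$.

If $\nu$ has no atoms, every set can be split into two parts of equal measure
\cite[215D]{fremlin2}. Repeated halving gives a map
$b=(b_n)_{n\geq1}\colon\tau\to\{0,1\}^{\mathbb N}$ all of whose fibres are
null. We may assume that $\cH$ is closed under complements.

\smallskip
{\em Step 1. There are disjoint sets $D_\xi\subseteq Y$ and total measures
$\mu_\xi$ with $\mu_\xi(D_\xi)=1$, for $\xi<\tau$, and a single small set $Z$
which is $\mu_\xi$-thick for every $\xi$.}

Identify $Y$ with $\tau\times\tau$. Choose functions $g_\xi\colon\tau\to\tau$,
$\xi<\tau^+$, by recursion: start with any $g_0$, and at stage $\xi>0$ list the
earlier functions as $(f_\beta)_{\beta<\tau}$, allowing repetitions, and pick
$g_\xi(\alpha)\notin\{f_\beta(\alpha)\colon\beta<\alpha\}$. Any two of these
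functions differ almost everywhere. Let $\mu_\xi$ be the image of $\nu$ under
$\alpha\mapsto(\alpha,g_\xi(\alpha))$.

Fix an enumeration of $Y$ in order type $\tau$. By Lemma \ref{l:thick}, each of
the $\tau^+$ measures $\mu_\xi$ has a thick initial segment. There are only
$\tau$ segments, so one of them, $Z$, serves at least $\tau$ of the measures.
Keep $\tau$ such measures with their functions, and renumber them by
$\xi<\tau$. Let $D_\xi$ be the graph of $g_\xi$ minus the graphs of all
$g_\zeta$, $\zeta<\xi$. These sets are disjoint, and $\mu_\xi(D_\xi)=1$ because
a union of fewer than $\tau$ sets of $\nu$-measure zero is null.

\smallskip
{\em Step 2. Let $\mu$ be the mixture of the $\mu_\xi$, and put
$A_n=\bigcup\{D_\xi\colon b_n(\xi)=1\}$. Then}
\begin{equation}
\label{eq:sum}
\sum_{n\geq1}\mu(A_n\sd C_n)\geq1\quad\mbox{\em for all }C_1,C_2,\ldots\in\cH.
\end{equation}

Write $c(x)=(\chi_{C_n}(x))_{n\geq1}$. The set $c(Z)$ is small and the fibres
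of $b$ are null, so $b(\xi)\notin c(Z)$ for almost every $\xi$. For such $\xi$,
the sets
\[F_n=\{x\in Y\colon\chi_{C_n}(x)\neq b_n(\xi)\},\qquad n\geq1,\]
cover $Z$. Each $F_n$ is $C_n$ or its complement, so thickness gives
$\sum_n\mu_\xi(F_n)\geq1$. On $D_\xi$ the function $\chi_{A_n}$ equals
$b_n(\xi)$, whence $F_n\cap D_\xi=(A_n\sd C_n)\cap D_\xi$. Thus
$\sum_n\mu_\xi(A_n\sd C_n)\geq1$ for almost every $\xi$, and integrating over
$\xi$ proves (\ref{eq:sum}).

\smallskip
If every $A_n$ admitted a $C_n\in\cH$ with $\mu(A_n\sd C_n)<2^{-n}$, then
(\ref{eq:sum}) would fail. So $A=A_n$ and $\ve=2^{-n}$ are as required for some
$n$.
\end{proof}

A second mixture takes us from fewer than $\tau$ sets to $\tau$ sets.

\begin{theorem}
\label{th:sets}
Let $\tau$ be real-valued measurable, and let $\cH$ be a family of at most
$\tau$ subsets of a set $Y$ of cardinality $\tau$. There are a probability
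measure $\mu$ on $2^Y$ and a set $A\subseteq Y$ with
$\inf_{C\in\cH}\mu(A\sd C)>0$.
\end{theorem}

\begin{proof}
Write $\cH=\{C_\beta\colon\beta<\tau\}$, and partition $Y$ into sets
$W_\alpha$, $\alpha<\tau$, each of cardinality $\tau$. Apply Lemma
\ref{l:small} to $W_\alpha$ and the small family
$\{C_\beta\cap W_\alpha\colon\beta<\alpha\}$. This gives a total measure
$\mu_\alpha$ concentrated on $W_\alpha$, a set $A_\alpha\subseteq W_\alpha$ and
a number $\ve_\alpha>0$. Let $\mu$ be the mixture of the $\mu_\alpha$, and let
$A=\bigcup_\alpha A_\alpha$. For each $\beta$, the inequality
$\mu_\alpha(A\sd C_\beta)\geq\ve_\alpha$ holds for all $\alpha>\beta$, hence
for almost all $\alpha$. Therefore
\[\mu(A\sd C_\beta)\geq\int\ve_\alpha\,d\nu(\alpha)>0,\]
and the integral does not depend on $\beta$.
\end{proof}

\section{Learning in non-separable spaces}

\begin{proposition}
\label{p:norule}
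If $d(\Omega)\geq\tau$ for a real-valued measurable cardinal $\tau$, then no
learning rule $\cL$ is universally consistent in $\Omega$.
\end{proposition}

\begin{proof}
For each $m\geq1$ choose a maximal subset of $\Omega$ whose points are at least
$1/m$ apart. The union of these sets is dense, so one of them is not small. Let
$Y$ be a subset of it of cardinality $\tau$. Every subset of $Y$ is closed in
$\Omega$.

There are $\tau$ labelled samples $\sigma$ with all points in $Y$. Apply
Theorem \ref{th:sets} to the sets
\[C_\sigma=\{x\in Y\colon\cL(\sigma)(x)\geq1/2\}\]
to obtain $\mu$, $A$ and $\ve>0$ with $\mu(A\sd C_\sigma)\geq\ve$ for all such
$\sigma$. Let $\tilde\mu$ be the image of $\mu$ in $\Omega\times\{0,1\}$ under
$x\mapsto(x,\chi_A(x))$. Since $A$ is closed, $\ell^\ast(\tilde\mu)=0$. On the
other hand, $\abs{\cL(\sigma)-\chi_A}\geq1/2$ on $A\sd C_\sigma$, so
$\err_{\tilde\mu}(\cL(\sigma))\geq\ve/2$ for every
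$\sigma\in(Y\times\{0,1\})^n$. This set has full measure for each $n$, and
(\ref{eq:consistent}) fails.
\end{proof}

\begin{theorem}[Pestov \cite{pestov}]
\label{th:central}
For a metric space $\Omega$, the following are equivalent.
\begin{enumerate}
\item The $k$-NN rule is universally consistent in $\Omega$.
\item The $k$-NN rule is universally consistent in each separable subspace of
$\Omega$, and no cardinal $\tau\leq d(\Omega)$ is real-valued measurable.
\end{enumerate}
\end{theorem}

\begin{proof}
(1)$\Rightarrow$(2): the first assertion follows from Lemma \ref{l:subspace},
and the second from Proposition \ref{p:norule}.

(2)$\Rightarrow$(1): let $\tilde\mu$ be a learning problem in $\Omega$. By
Proposition \ref{p:separable}, applied to its marginal on $\Omega$, it is the
image of a learning problem in a closed separable subspace. The rule is
consistent under the latter, and so under $\tilde\mu$ by Lemma
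\ref{l:subspace}.
\end{proof}

\section*{Addendum: The error can be made exactly one half}

In the example of C\'erou and Guyader the Bayes error is zero, while the error
of the $k$-NN rule tends to $1/2$. Although the main theorem does not require
it, the same value can be attained in Proposition \ref{p:norule}, for every
sample from $Y$.

We first show that Theorem \ref{th:sets} holds with $\mu(A\sd C)=1/2$ for all
$C\in\cH$. The mixture in its proof preserves this equality, so we may assume
that $\cH$ is small, and then that it is an algebra of sets. Take $\mu$ and $A$
from Lemma \ref{l:small}. Let $f\colon Y\to[0,1]$ be the conditional
expectation of $\chi_A$ given the sigma-algebra $\Sigma$ generated by $\cH$. As
$\cH$ is dense in measure in $\Sigma$, the set $A$ is not almost equal to a
member of $\Sigma$. Hence
\[v=\int(\chi_A-f)^2\,d\mu=\int f(1-f)\,d\mu>0.\]
Put $d\mu'=(2v)^{-1}\abs{\chi_A-f}\,d\mu$. For $C\in\cH$,
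\[\mu'(C\cap A)=\frac1{2v}\int_Cf(1-f)\,d\mu=\mu'(C\setminus A).\]
Taking $C=Y$ shows that $\mu'$ is a probability measure with $\mu'(A)=1/2$. It
follows that $\mu'(A\sd C)=\mu'(A)=1/2$ for all $C\in\cH$.

Now, in the proof of Proposition \ref{p:norule}, apply this version of the
theorem to the sets $C_{\sigma,t}=\{x\in Y\colon\cL(\sigma)(x)>t\}$ with $t$
rational. The resulting equality $\mu(A\sd C_{\sigma,t})=1/2$ extends to real
$t$ by monotone limits. So for every sample $\sigma$ from $Y$,
\[\err_{\tilde\mu}(\cL(\sigma))=\int_0^1\mu(A\sd C_{\sigma,t})\,dt=\frac12.\]

\section*{Concluding questions and remarks}

1. Theorem \ref{th:central} holds, with the same proof, for every learning
rule. Proposition \ref{p:norule} recovers the impossibility theorem of
\cite{HKSW} in our setting, and its proof does not even use (M).

2. We have not reproved the Gitik--Shelah theorem, which concerns the
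witnessing measure itself. In Theorem \ref{th:sets} the freedom to change the
measure is essential: under a two-valued measure, $\emptyset$ and $Y$ already
approximate every set.

3. Theorem \ref{th:sets} plainly fails for the family of all $2^\tau$ subsets
of $Y$. Does it hold for every family of fewer than $2^\tau$ sets?

\end{document}
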